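\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\m}{\mathfrak{m}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Critical scales for matrix products over interval exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study products $G(\eps,x)\cdots G(\eps,T^{n-1}x)$ of matrices, where $G$ is analytic in $\eps$, of bounded variation in $x$, and equal to the identity at $\eps=0$. The map $T$ is an interval exchange satisfying a regularity condition, which holds for almost every exchange and in almost every direction on every compact translation surface of genus at least two. We find all the scales $\eps=n^{-\beta+o(1)}$, $\beta>0$, at which such a product can leave the identity: the possible $\beta$ are exactly the positive Kontsevich--Zorich exponents divided by positive integers. At its critical scale, the product is described by finitely many matrices. We also compute the growth exponents of all iterated Birkhoff sums of step functions, which extends Zorich's deviation theorem from homology to the nilpotent quotients of the fundamental group. We give applications to products with zero mean, to diffusion in nilpotent covers, and to the area swept by wind-tree trajectories.
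\end{abstract}

\section{Introduction}

Products of matrices close to the identity obey a law of large numbers. Emme and Hubert \cite{EH} proved that, for an ergodic map $T$ and an integrable matrix function $A$, the product $\left(I_d+\frac tnA(x)\right)\cdots\left(I_d+\frac tnA(T^{n-1}x)\right)$ converges almost everywhere to $\exp\left(t\int A\right)$. Their proof finds the leading term of the iterated sums $\sum_{n_1<\dots<n_k<n}A(T^{n_1}x)\cdots A(T^{n_k}x)$. When the mean vanishes, the limit is trivial and two questions arise. At which scale does the product move, and what does it look like at that scale? How large are the iterated sums?

The answers depend on the dynamics. For independent factors there are concentration inequalities \cite{HW,HNTW}, and for chaotic systems one finds diffusions at the scale $n^{-1/2}$, see \cite{KM}. For interval exchanges, the commutative case is the deviation theory of Zorich \cite{Zo}, Forni \cite{Fo} and Bufetov \cite{Bu}, which Delecroix, Hubert and Leli\`evre \cite{DHL} applied to the wind-tree model. On the noncommutative side, Scheglov \cite{Sch} renormalizes compact group extensions in order to prove weak mixing, and nilpotent versions of asymptotic cycles are studied in \cite{BM,ML}. We know of no earlier determination of the noncommutative exponents. In this paper we answer both questions for typical interval exchanges, the second one for step functions.

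Let $T$ be a bijection of $J=[0,1)$ which is a translation on each of $r$ intervals $J_a$, $a\in\mathcal A$. All intervals are closed on the left and open on the right. Let $F$ be the free group on $\mathcal A$, and let $w_n(x)\in F$ be the word coding $x,\dots,T^{n-1}x$. A \emph{step function} is a function $\phi$ which is constant on each $J_a$. We also view it as an additive function on $F$, so that its Birkhoff sum is $S_n\phi(x)=\phi(w_n(x))$.

Let $1=\theta_1\geq\dots\geq\theta_r$ be numbers with zero sum. We call $T$ \emph{regular}, with \emph{exponents} $\theta_i$, if there are intervals $J=J^0\supset J^1\supset\cdots$ containing $0$ with the following properties. Each $J^\ell$ is divided into $r$ intervals $J^\ell_a$, with $J^0_a=J_a$. On $J^\ell_a$, the coding up to the first return to $J^\ell$ is a constant word $w^\ell_a$, of length $h^\ell_a$. Moreover:
\begin{itemize}
\item[(R1)] for each $\ell$ the words $w^\ell_a$ form a basis of $F$, and $h^\ell_a=e^{\ell+o(\ell)}$;
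\item[(R2)] there are integers $N_\ell=e^{\ell+o(\ell)}$ such that any $N_\ell$ consecutive points of an orbit meet every $J^\ell_a$;
\item[(R3)] the space $V$ of real step functions has a basis $\phi_1=1,\phi_2,\dots,\phi_r$ with $\|\phi_i\|_\ell\leq e^{\theta_i\ell+o(\ell)}$, where $\|\phi\|_\ell=\max_a\|\phi(w^\ell_a)\|$.
\end{itemize}
Almost every irreducible interval exchange is regular. So is a return map of the linear flow, in almost every direction, on any compact translation surface of genus at least two. In both cases the nonzero $\theta_i$ are the nonzero Kontsevich--Zorich exponents (Proposition \ref{p.regular}).

We fix an operator norm on $\mathcal M_d(\C)$. A \emph{family} is a series
$$
G(\eps,x)=I_d+\sum_{k\geq1}\eps^kA_k(x),\qquad A_k:J\to\mathcal M_d(\C),\qquad \sup\|A_k\|+\Var A_k\leq C^k,
$$
for some constant $C$. It is a \emph{step family} if every $A_k$ is a step function. We write
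$$
\Pi_n(\eps,x)=G(\eps,x)\,G(\eps,Tx)\cdots G(\eps,T^{n-1}x).
$$
Two families, with products $\Pi$ and $\Pi'$, are \emph{asymptotic at exponent $\beta$} if there is $\delta>0$ such that
$$
\sup_{m\leq n,\ x\in J}\|\Pi_m(\eps_n,x)-\Pi'_m(\eps_n,x)\|=O(n^{-\delta})
$$
for every sequence with $|\eps_n|\leq n^{-\beta+o(1)}$ along which one of the two products is bounded by $n^{o(1)}$, uniformly in $m\leq n$ and $x$.

\begin{theorem}\label{t.scale}
Let $T$ be regular.
\begin{enumerate}
\item Every family has a \emph{critical exponent} $\beta$, which is either $0$ or of the form $\theta_i/k$ with $\theta_i>0$ and $k\in\N^*$, and has the following properties. If $b>\beta$, then
$$
\lim_{n\to+\infty}\ \sup_{x\in J}\ \max_{m\leq n,\ |\eps|\leq n^{-b}}\|\Pi_m(\eps,x)-I_d\|=0 .
$$
If $0<b<\beta$, then this maximum tends to infinity for every $x$.
\item Let $\beta>0$ be any number of the above form, and let $R_\beta$ be the set of indices $i$ such that $k_i=\theta_i/\beta$ is a positive integer. To every nonzero tuple of matrices $X=(X_i)_{i\in R_\beta}$ one can attach a step family $G_X$ of critical exponent $\beta$, in such a way that every family of critical exponent $\beta$ is asymptotic at exponent $\beta$ to $G_X$ for exactly one $X$.
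\item If $\beta\geq\frac12$, or if the $X_i$ commute, then $G_X(\eps,x)=\exp\left(\sum_{i\in R_\beta}\eps^{k_i}\phi_i(x)X_i\right)$. In particular, suppose that $R_\beta=\{i\}$, and put $k=k_i$ and $\sigma_n=\sup_{m\leq n,\,x}|S_m\phi_i(x)|$. For a family of critical exponent $\beta$ and every $t\in\C$, we have, uniformly in $x$,
$$
\lim_{n\to+\infty}\left\|\Pi_n\big(t\sigma_n^{-1/k},x\big)-\exp\left(t^k\,\frac{S_n\phi_i(x)}{\sigma_n}\,X_i\right)\right\|=0 .
$$
\end{enumerate}
\end{theorem}

The case $i=k=1$ of the last formula is the law of Emme and Hubert.

\begin{remark}
The values $\theta_i/k$ can be guessed as follows. Passing from $J^\ell$ to $J^{\ell+1}$ multiplies time by about $e$ and, to first order, the component of $\log G$ along $\phi_i$ by about $e^{\theta_i}$. The commutators that appear in the process create components which were absent at the start. If the component along $\phi_i$ is first created at order $\eps^k$, it becomes visible when $\eps^kn^{\theta_i}$ is of size one.
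\end{remark}

For step families, and in the absence of zero exponents, the case $\beta=0$ has only the obvious explanation.

\begin{theorem}\label{t.rigid}
Let $T$ be regular with no exponent equal to zero, and let $G$ be a step family of critical exponent $0$. There are $\eps_0>0$ and a matrix function $U(\eps,x)$, holomorphic in $|\eps|<\eps_0$, measurable in $x$, and bounded together with its inverse, such that
$$
G(\eps,x)=U(\eps,x)\,U(\eps,Tx)^{-1}\qquad\text{for all }x\in J.
$$
\end{theorem}

We turn to the second question. For real step functions $f_1,\dots,f_j$, put
$$
S_n(f_1\otimes\dots\otimes f_j)(x)=\sum_{0\leq n_1<\dots<n_j<n}f_1(T^{n_1}x)\cdots f_j(T^{n_j}x).
$$
By linearity this defines $S_nf$ for $f$ in $\mathcal F_k=\bigoplus_{j=0}^kV^{\otimes j}$, a tensor of degree zero giving a constant sequence. For a possibly empty multi-index $\bi=(i_1,\dots,i_j)$ with entries in $\{1,\dots,r\}$, put
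$$
\theta_\bi=\theta_{i_1}+\dots+\theta_{i_j},\qquad \Theta(\bi)=\max_{0\leq p\leq j}\ (\theta_{i_1}+\dots+\theta_{i_p}).
$$

\begin{theorem}\label{t.spectrum}
Let $T$ be regular, $k\geq1$ and $x\in J$. The space $\mathcal F_k$ has a basis, depending on $x$, of the form
$$
f_\bi=\phi_{i_1}\otimes\dots\otimes\phi_{i_j}+(\text{terms of degree less than }j),\qquad 0\leq j\leq k,
$$
such that every nonzero $f=\sum c_\bi f_\bi$ satisfies
$$
\lim_{n\to+\infty}\frac{\log\max_{m\leq n}|S_mf(x)|}{\log n}=\max\{\Theta(\bi):c_\bi\neq0\}.
$$
\end{theorem}

For $k=1$ the exponents are $\max(\theta_i,0)$, as in Zorich's theorem \cite{Zo,DHL}. For $k\geq2$ the negative exponents contribute too, and the order of the indices matters. For instance, if $-1<\theta_i<0$, the index $(1,i)$ gives the exponent $1$, while $(i,1)$ gives $1+\theta_i$.

Section \ref{s.appli} contains three applications. For almost every exchange, products with zero mean and bounded variation have a deterministic limit at the scale $n^{-1/2}$ if $\theta_2<\frac12$, and are governed by a Birkhoff sum at the scale $n^{-\theta_2+o(1)}$ if $\theta_2>\frac12$. In almost every direction, the diffusion rate in an unbranched cover with torsion-free nilpotent group exists and is $0$ or some $\theta_i/k$. In almost every direction, the algebraic area swept by a periodic wind-tree trajectory grows with exponent $4/3$.

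Several tools are borrowed. The decomposition of orbits is that of Zorich \cite{Zo}, and the correction of a Birkhoff sum by a step function comes from Marmi, Moussa and Yoccoz \cite{MMY} and Bufetov \cite{Bu}. Lemma \ref{l.norms} belongs to the classical Lyapunov--Perron theory. Treating each order of the product as an almost additive function is Lyons' idea for rough paths \cite{Ly}, used here at large scales instead of small ones.

\section{Proof of Theorem \ref{t.scale}}

For a function $u(n,x)$ with values in a finite-dimensional normed space, we write $u\preceq n^\gamma$ if $\sup_{m\leq n,\,x}\|u(m,x)\|=O(n^{\gamma+\eta})$ for every $\eta>0$. We say that $u$ is \emph{$\gamma$-additive} if for every $\eta>0$ there is $C_\eta$ such that
\begin{align*}
\|u(m+m',x)-u(m,x)-u(m',T^mx)\|&\leq C_\eta(m+m')^{\gamma+\eta}&&\text{for all }m,m',x,\\
\|u(h^\ell_a,x)-u(h^\ell_a,y)\|&\leq C_\eta e^{(\gamma+\eta)\ell}&&\text{for all }\ell,a\text{ and }x,y\in J^\ell_a .
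\end{align*}
We denote by $E_{>\gamma}$ the space of step functions $\sum_{\theta_i>\gamma}c_i\phi_i$, with coefficients $c_i$ in the target space under consideration. The space $E_{\geq\gamma}$ is defined in the same way.

\begin{proof}
Write $\Pi_n(\eps,x)=\sum_{k\geq0}\eps^kP_k(n,x)$, with $P_0=I_d$. The cocycle relation gives
\begin{equation}\label{e.chen}
P_k(m+m',x)-P_k(m,x)-P_k(m',T^mx)=\sum_{j=1}^{k-1}P_j(m,x)P_{k-j}(m',T^mx).
\end{equation}
For $x,y\in J^\ell_a$ and $h=h^\ell_a$ we have, omitting $\eps$,
$$
\Pi_h(x)-\Pi_h(y)=\sum_{m=0}^{h-1}\Pi_m(x)\big(G(T^mx)-G(T^my)\big)\Pi_{h-m-1}(T^{m+1}y).
$$
The sets $T^mJ^\ell_a$, $0\leq m<h$, are disjoint intervals. With $\mu_j=\sup_{m\leq h,\,z\in J}\|P_j(m,z)\|$, we therefore get
\begin{equation}\label{e.osc}
\|P_k(h,x)-P_k(h,y)\|\leq\sum_{j+q+j'=k,\ q\geq1}\mu_j\,\mu_{j'}\Var A_q .
\end{equation}
Suppose that $b\geq0$ and that $P_j\preceq n^{jb}$ for all $j<k$. Then the right-hand side of \eqref{e.osc} is at most $e^{(k-1)b\ell+o(\ell)}$, and by \eqref{e.chen} the function $P_k$ is $kb$-additive. Such functions are described by the following lemma, proved at the end of the section.

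\begin{lemma}\label{l.additive}
Let $T$ be regular.
\begin{enumerate}
\item[(a)] Let $\psi=\sum c_i\phi_i\neq0$ and $\theta=\max\{\theta_i:c_i\neq0\}$. If $\theta>0$, then $\max_{m\leq n}\|S_m\psi(x)\|=n^{\theta+o(1)}$ uniformly in $x$.
\item[(b)] If $\gamma\geq0$ and $u$ is $\gamma$-additive, there is a unique $\psi\in E_{>\gamma}$ such that $u-S_n\psi\preceq n^\gamma$.
\end{enumerate}
\end{lemma}

\noindent\emph{Step 1: the exponent.} Let $b_0=0$, and let $b_k$ be the least $b\geq0$ such that $P_j\preceq n^{jb}$ for all $j\leq k$. If $b_{k-1}$ is finite, the lemma applies to $P_k$ with $\gamma=kb_{k-1}$. If it gives $\psi=0$, then $b_k=b_{k-1}$. Otherwise there is an exponent $\theta_i>kb_{k-1}$ such that
\begin{equation}\label{e.exact}
\max_{m\leq n}\|P_k(m,x)\|=n^{\theta_i+o(1)}\quad\text{uniformly in }x,
\end{equation}
and $b_k=\theta_i/k$. Such a jump requires $kb_{k-1}<1$, so there are only finitely many jumps. Let $\beta$ be the final value of $b_k$. Then $P_k\preceq n^{k\beta}$ for all $k$. If $\beta>0$, then \eqref{e.exact} holds for some $i$ and $k$ with $\theta_i=k\beta$.

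\medskip
\noindent\emph{Step 2: proof of the first assertion.} For $0<b<\beta$, Cauchy's inequality gives
$$
\max_{|\eps|\leq n^{-b}}\|\Pi_m(\eps,x)-I_d\|\geq n^{-kb}\|P_k(m,x)\|,
$$
and \eqref{e.exact} proves divergence.

Now let $b>b'>\beta$, $|\eps|\leq n^{-b}$ and $m\leq n$. Fix $K$ with $K(b-b')>1$ and put $Q_m=\sum_{j\leq K}\eps^jP_j(m,x)$. Since $\eps^jP_j(m,x)=O(n^{-j(b-b')})$, the matrices $Q_m$ tend uniformly to $I_d$. Moreover, for $m<n$,
$$
Q_m\,G(\eps,T^mx)-Q_{m+1}=\sum_{j\leq K}\ \sum_{q>K-j}\eps^{j+q}P_j(m,x)A_q(T^mx)=O(n^{-K(b-b')}).
$$
Hence $Q_mG(\eps,T^mx)=(I_d+\Delta_m)Q_{m+1}$ with $\Delta_m=O(n^{-K(b-b')})$. By induction, $\Pi_m=(I_d+\Delta_0)\cdots(I_d+\Delta_{m-1})Q_m$. Thus, uniformly,
\begin{equation}\label{e.trunc}
\Pi_m(\eps,x)=\sum_{j\leq K}\eps^jP_j(m,x)+O\big(n^{1-K(b-b')}\big),
\end{equation}
which proves the first assertion.

\medskip
\noindent\emph{Step 3: the models.} Fix $\beta>0$ and a tuple $X=(X_i)_{i\in R_\beta}$, possibly zero. We consider families $\exp\left(\sum_{k\geq1}\eps^k\psi_k\right)$, where the $\psi_k$ are step functions. For such a family, $P_k$ depends only on $\psi_1,\dots,\psi_k$, and adding $\psi$ to $\psi_k$ adds $S_n\psi$ to $P_k$.

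Suppose that $\psi_1,\dots,\psi_{k-1}$ have been chosen so that $P_j\preceq n^{j\beta}$ for $j<k$, and compute $P_k$ with $\psi_k=0$. By Lemma \ref{l.additive} there is a unique $\chi_k\in E_{>k\beta}$ with $P_k-S_n\chi_k\preceq n^{k\beta}$. We set
$$
\psi_k=\sum_{i\in R_\beta,\ k_i=k}\phi_iX_i-\chi_k ,
$$
which ensures that $P_k\preceq n^{k\beta}$. We have $\psi_k=0$ for $k>1/\beta$, so this defines a step family $G_X$. The uniqueness of $\chi_k$ shows that the $G_X$ are exactly the families $\exp\left(\sum\eps^k\psi_k\right)$ such that
\begin{equation}\label{e.model}
\psi_k\in E_{\geq k\beta}\quad\text{and}\quad P_k\preceq n^{k\beta}\quad\text{for all }k .
\end{equation}

If $X=0$, then $G_X=I_d$. Otherwise let $k$ be the least $k_i$ with $X_i\neq0$. Then $P_k=\sum_{k_i=k}S_n\phi_i\,X_i$, so the critical exponent of $G_X$ is $\beta$.

We always have $\chi_1=0$, and $\chi_k=0$ when $k\beta\geq1$. This gives the formula of the third assertion when $\beta\geq\frac12$. If the $X_i$ commute, the family $\exp\left(\sum\eps^{k_i}\phi_iX_i\right)$ has products $\exp\left(\sum\eps^{k_i}S_n\phi_i\,X_i\right)$. It satisfies \eqref{e.model}, and so it equals $G_X$.

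\medskip
\noindent\emph{Step 4: every family has a model.} Let $G$ have critical exponent $\beta>0$. Choose $0<\delta\leq\beta$ such that no $\theta_i$ lies in any of the open intervals $(k\beta-\delta,k\beta)$, $k\geq1$. We construct $G'=\exp\left(\sum\eps^k\psi_k\right)$, with $\psi_k\in E_{\geq k\beta}$, whose coefficients $P'_k$ satisfy
\begin{equation}\label{e.close}
P_k-P'_k\preceq n^{k\beta-\delta}\quad\text{for all }k\geq1 .
\end{equation}
Suppose this is achieved at all orders less than $k$, and compute $P'_k$ with $\psi_k=0$. By \eqref{e.chen}, the additivity defect of $P_k-P'_k$ is a sum of terms $(P_j-P'_j)P_{k-j}+P'_j(P_{k-j}-P'_{k-j})$. By \eqref{e.osc}, its oscillation on $J^\ell_a$ is at most $e^{(k-1)\beta\ell+o(\ell)}$. Hence $P_k-P'_k$ is $(k\beta-\delta)$-additive. Lemma \ref{l.additive} provides $\psi_k\in E_{>k\beta-\delta}=E_{\geq k\beta}$ for which \eqref{e.close} holds at order $k$.

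The family $G'$ satisfies \eqref{e.model}, so $G'=G_X$ for some $X$. By \eqref{e.exact} and \eqref{e.close}, $X\neq0$.

Let $|\eps_n|\leq n^{-\beta+o(1)}$, and suppose that the products of one of the two families at $\eps_n$ are bounded by $B=n^{o(1)}$ for all $m\leq n$ and $x$. Put $n'=\lceil n^{1-\delta/4}\rceil$. There is $b>\beta$ such that $|\eps_n|\leq (n')^{-b}$ for large $n$. By \eqref{e.trunc} with $K$ large, and by \eqref{e.close}, the two products differ by at most $\zeta=O((n')^{-\delta})=O(n^{-3\delta/4})$ on any piece of orbit of length at most $n'$.

Cut a piece of length $m\leq n$ into $q\leq n^{\delta/4}+1$ such blocks, and expand one product around the bounded one. A term in which $j$ blocks are replaced by differences has norm at most $\zeta^jB^{j+1}$. Hence
$$
\|\Pi_m(\eps_n,x)-\Pi'_m(\eps_n,x)\|\leq\sum_{j\geq1}\binom qj\zeta^jB^{j+1}\leq B\big(e^{q\zeta B}-1\big)=O(n^{-\delta/3}).
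$$
So $G$ is asymptotic to $G_X$. The limit in the third assertion follows by taking $\eps_n=t\sigma_n^{-1/k}$, since $\sigma_n=n^{k\beta+o(1)}$ and the products of the model are then bounded.

\medskip
\noindent\emph{Step 5: uniqueness.} By the first assertion, there are radii $\kappa_n=n^{-\beta+o(1)}$ such that the products of $G$ are bounded by $2$ for $m\leq n$ and $|\eps|\leq\kappa_n$. Suppose that $G$ is asymptotic to both $G_X$ and $G_{X'}$. Since $\eps_n$ may be chosen freely in these discs, the products of the two models differ by $O(n^{-\delta'})$ uniformly on them, for some $\delta'>0$. By Cauchy's inequality, the difference of their $k$-th coefficients is $\preceq n^{k\beta-\delta'}$.

If $X\neq X'$, let $k$ be the least $k_i$ with $X_i\neq X'_i$. By Step 3, this difference equals $\sum_{k_i=k}S_n\phi_i\,(X_i-X'_i)$. This contradicts Lemma \ref{l.additive}(a).
\end{proof}

The proof of Lemma \ref{l.additive} uses a fact of linear algebra that will serve several times.

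\begin{lemma}\label{l.norms}
Let $\|\cdot\|_\ell$ be norms on a finite-dimensional real vector space, whose unit balls have bounded volumes. Let $(\phi_i)$ be a basis such that $\|\phi_i\|_\ell\leq e^{\theta_i\ell+o(\ell)}$, for some real numbers $\theta_i$ with zero sum.
\begin{enumerate}
\item[(a)] Uniformly in $v=\sum c_i\phi_i$, we have $|c_i|\leq e^{-\theta_i\ell+o(\ell)}\|v\|_\ell$.
\item[(b)] If $\gamma\in\R$ and $\|v_\ell-v_{\ell-1}\|_\ell\leq e^{\gamma\ell+o(\ell)}$, then there is a combination $v$ of the $\phi_i$ with $\theta_i>\gamma$ such that $\|v_\ell-v\|_\ell\leq e^{\gamma\ell+o(\ell)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The unit ball contains the convex hull of $\pm v/\|v\|_\ell$ and of the $\pm\phi_j/\|\phi_j\|_\ell$, $j\neq i$. Comparing volumes gives $|c_i|\leq \mathrm{const}\cdot\|v\|_\ell\prod_{j\neq i}\|\phi_j\|_\ell$, which is (a).

In (b), the $i$-th coordinate of $v_\ell-v_{\ell-1}$ is then at most $e^{(\gamma-\theta_i)\ell+o(\ell)}$. If $\theta_i>\gamma$, the $i$-th coordinate of $v_\ell$ converges at this rate, and we take its limit as the coordinate of $v$. If $\theta_i\leq\gamma$, summing from $0$ to $\ell$ shows that the coordinate of $v_\ell$ obeys the same bound. Multiplying by $\|\phi_i\|_\ell$ gives (b).
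\end{proof}

By (R1) the norms of (R3) have unit balls of equal volumes, so Lemma \ref{l.norms} applies to $V$. It applies to vector-valued step functions one coordinate at a time.

Call \emph{$\ell$-passage of type $a$} a piece of orbit that starts in $J^\ell_a$ and has length $h^\ell_a$. Every orbit is tiled by $\ell$-passages, and every $(\ell+1)$-passage is a union of at most
$$
z_\ell=\max_ah^{\ell+1}_a\big/\min_ah^\ell_a=e^{o(\ell)}
$$
consecutive $\ell$-passages.

\begin{proof}[Proof of Lemma \ref{l.additive}]
Consider a piece of orbit of length at most $n$. For each $\ell$, select the $\ell$-passages which lie in it but whose surrounding $(\ell+1)$-passage does not. That $(\ell+1)$-passage contains an end of the piece, so at most $2z_\ell$ passages are selected. Only levels $\ell\leq(1+o(1))\log n$ occur. Thus the piece is a union of $n^{o(1)}$ passages of such levels.

(a) The upper bound follows from this decomposition and (R3). By (R2), the first $N_\ell+\max_ah^\ell_a$ points of any orbit contain $\ell$-passages of all types. Within this time $\|S_m\psi(x)\|$ therefore reaches $\frac12\|\psi\|_\ell$, which is at least $e^{\theta\ell-o(\ell)}$ by Lemma \ref{l.norms}(a).

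(b) Choose points $x^\ell_a\in J^\ell_a$. By (R1) there is a step function $v_\ell$ with $v_\ell(w^\ell_a)=u(h^\ell_a,x^\ell_a)$. Cutting an $(\ell+1)$-passage into $\ell$-passages and using $\gamma$-additivity, we get $\|v_{\ell+1}-v_\ell\|_{\ell+1}\leq e^{\gamma\ell+o(\ell)}$. Lemma \ref{l.norms}(b) gives $\psi\in E_{>\gamma}$ with $\|v_\ell-\psi\|_\ell\leq e^{\gamma\ell+o(\ell)}$.

The function $u-S_n\psi$ is $\gamma$-additive and is at most $e^{\gamma\ell+o(\ell)}$ on every $\ell$-passage. The decomposition now gives $u-S_n\psi\preceq n^\gamma$. Uniqueness follows from (a).
\end{proof}

\section{Proof of Theorem \ref{t.rigid}}

Let $\tau_\ell(x)\geq0$ be the first time at which the orbit of $x$ lies in $J^\ell$. The piece of orbit between the times $\tau_\ell(x)$ and $\tau_{\ell+1}(x)$ consists of at most $z_\ell$ passages of level $\ell$.

\begin{proof}
We use the method of majorants. Since $G$ is a step family, there are step functions $v_{\ell,k}$ such that the product along any $\ell$-passage of type $a$ is $I_d+\sum_{k\geq1}\eps^kv_{\ell,k}(w^\ell_a)$. We have $v_{0,k}=A_k$. As $\beta=0$, we also have $\|v_{\ell,k}\|_\ell\leq e^{o(\ell)}$ for each $k$. Fix $c>0$ with $2c<\min_i|\theta_i|$, and put
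$$
\alpha_k=\sup_\ell e^{c\ell}\|v_{\ell,k}\|_\ell\in[0,+\infty],\qquad \alpha(s)=\sum_{k\geq1}\alpha_ks^k,\qquad C_1=\sup_\ell z_\ell e^{-c\ell/4}.
$$
Let $B_k$ be the coefficient of $s^k$ in $\sum_{j\geq2}(C_1\alpha(s))^j$. It involves only $\alpha_1,\dots,\alpha_{k-1}$. Expand the product along an $(\ell+1)$-passage in terms of its $\ell$-passages. Since $z_\ell^je^{-jc\ell}\leq C_1^je^{-3c\ell/2}$ for $j\geq2$, we find
$$
\|v_{\ell+1,k}-v_{\ell,k}\|_{\ell+1}\leq B_k\,e^{-3c\ell/2}.
$$

From now on all constants are independent of $k$. By Lemma \ref{l.norms}(a), the $i$-th coordinate of this difference is $O(B_ke^{-(\theta_i+5c/4)\ell})$. If $\theta_i>0$, the $i$-th coordinate of $v_{\ell,k}$ tends to zero, again by Lemma \ref{l.norms}(a), and we sum the differences from $\ell$ to $+\infty$. If $\theta_i<0$, then $\theta_i+5c/4<0$, and we sum them from $0$ to $\ell$. In both cases the $i$-th coordinate of $v_{\ell,k}$ is $O\big((C^k+B_k)e^{-(\theta_i+5c/4)\ell}\big)$. Multiplying by $\|\phi_i\|_\ell=O(e^{(\theta_i+c/4)\ell})$ gives
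$$
\alpha_k\leq C_2(C^k+B_k).
$$
By induction, the $\alpha_k$ are finite and bounded by the Taylor coefficients of the solution $y(s)$ of
$$
y=C_2\left(\frac{Cs}{1-Cs}+\frac{C_1^2y^2}{1-C_1y}\right),\qquad y(0)=0 .
$$
This solution is analytic near $0$ by the implicit function theorem. Choose $\eps_0>0$ with $\alpha(\eps_0)\leq\frac12$. For $|\eps|<\eps_0$, the product along any $\ell$-passage is within $\frac12e^{-c\ell}$ of $I_d$.

Since $\sum z_\ell e^{-c\ell}$ is finite, the limit $U(\eps,x)=\lim_\ell\Pi_{\tau_\ell(x)}(\eps,x)$ exists uniformly, and $U$ and $U^{-1}$ are bounded. If $x\neq0$, then $\tau_\ell(x)=1+\tau_\ell(Tx)$ for large $\ell$, so $U(\eps,x)=G(\eps,x)U(\eps,Tx)$. For $x=0$ both sides equal $I_d$, because $G(\eps,0)\Pi_{\tau_\ell(T0)}(\eps,T0)$ is the product along an $\ell$-passage.
\end{proof}

\section{Proof of Theorem \ref{t.spectrum}}

Let $\m$ be the augmentation ideal of the group algebra $\R[F]$, and let $\mathcal T=\R[F]/\m^{k+1}$. Recall the Magnus expansion \cite{Fox}: for any basis $(g_a)$ of $F$, the monomials of degree at most $k$ in the elements $g_a-1$ form a basis of $\mathcal T$, and a $\Z$-basis of the image of $\Z[F]$. The coordinates of a word of length $m$ in the $g_a^{\pm1}$ are integers, whose absolute values add up to at most $(m+1)^k$.

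We identify $\mathcal F_k$ with the dual of $\mathcal T$ as follows. The tensor $f_1\otimes\dots\otimes f_j$ takes the value $f_1(a_1)\cdots f_j(a_j)$ on $(a_1-1)\cdots(a_j-1)$, and vanishes on the monomials of other degrees in the elements $a-1$, $a\in\mathcal A$. Then
$$
S_nf(x)=f(w_n(x)).
$$

\begin{proof}
\emph{Step 1: a sequence of norms.} Put $p_\ell=w_{\tau_\ell(x)}(x)$ and $g^\ell_a=p_\ell w^\ell_ap_\ell^{-1}$. For each $\ell$, the $g^\ell_a$ form a basis of $F$. For $Y\in\mathcal T$, let $|Y|_\ell$ be the sum of the absolute values of its coordinates in the associated basis of monomials. These norms are submultiplicative, and their unit balls have equal volumes.

We have $p_{\ell+1}=p_\ell q_\ell$, where $q_\ell$ is a product of at most $z_\ell$ words $w^\ell_a$. So each $g^{\ell+1}_b$ has length at most $3z_\ell$ in the $(g^\ell_a)^{\pm1}$. The change of basis between consecutive levels is thus an integer matrix of determinant $\pm1$ with entries at most $e^{o(\ell)}$. By Cramer's rule the same holds for its inverse. Hence $|\cdot|_\ell$ and $|\cdot|_{\ell+1}$ agree up to a factor $e^{o(\ell)}$.

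\medskip
\noindent\emph{Step 2: the basis.} The space $\m/\m^2$ is the dual of $V$. Let $(e_i)$ be the basis dual to $(\phi_i)$. We claim that $e_i$ has a lift $Y_i\in\mathcal T$ such that
\begin{equation}\label{e.lift}
|Y_i|_\ell\leq e^{-\theta_i\ell+o(\ell)}.
\end{equation}
For $k=1$ this is Lemma \ref{l.norms}(a), because $|\cdot|_\ell$ is dual to $\|\cdot\|_\ell$ on $\m/\m^2$.

Suppose that a lift has been found modulo $\m^k$. Let $Y^{(\ell)}$ be its lift to $\mathcal T$ which has no monomial of degree $k$ at level $\ell$. Then $|Y^{(\ell)}|_\ell\leq e^{-\theta_i\ell+o(\ell)}$. The vectors $v_\ell=Y^{(0)}-Y^{(\ell)}$ lie in $\m^k/\m^{k+1}$, and $|v_\ell-v_{\ell-1}|_\ell\leq e^{-\theta_i\ell+o(\ell)}$ by Step 1.

On $\m^k/\m^{k+1}=(\m/\m^2)^{\otimes k}$ the unit balls again have equal volumes. The basis vectors $e_{j_1}\cdots e_{j_k}$ have norms at most $e^{-\theta_\bj\ell+o(\ell)}$, and the $\theta_\bj$ add up to zero. Lemma \ref{l.norms}(b), with $\gamma=-\theta_i$, gives $v$ such that $|v_\ell-v|_\ell\leq e^{-\theta_i\ell+o(\ell)}$. Then $Y_i=Y^{(0)}-v=Y^{(\ell)}+v_\ell-v$ satisfies \eqref{e.lift}.

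The products $Y_\bi=Y_{i_1}\cdots Y_{i_j}$, $0\leq j\leq k$, form a basis of $\mathcal T$. We let $(f_\bi)$ be the dual basis, which has the form required in the statement. Submultiplicativity and Lemma \ref{l.norms}(a) give
\begin{equation}\label{e.dual}
|Y_\bi|_\ell\leq e^{-\theta_\bi\ell+o(\ell)},\qquad |f_\bi(Y)|\leq e^{\theta_\bi\ell+o(\ell)}|Y|_\ell\quad\text{for all }Y\in\mathcal T .
\end{equation}

\medskip
\noindent\emph{Step 3: the upper bound.} Let $m\leq n$, and let $L=(1+o(1))\log n$ be the first level with $\min_ah^L_a>n$. Let $L'\leq L$ be the largest level with $\tau_{L'}(x)\leq m$. For $\ell\leq L'$, let $m_\ell$ be the last time in $[0,m]$ at which the orbit lies in $J^\ell$, and put $y_\ell=w_{m_\ell}(x)p_\ell^{-1}$. Then $y_0=w_m(x)$.

For $\ell<L'$ we have $w_{m_\ell}(x)=w_{m_{\ell+1}}(x)s_\ell$, where $s_\ell$ is a product of at most $z_\ell$ words $w^\ell_a$. Hence $y_\ell=y_{\ell+1}\cdot p_\ell q_\ell s_\ell p_\ell^{-1}$. If $L'=L$, then $y_{L'}=1$. If $L'<L$, the orbit does not visit $J^{L'+1}$ up to time $m$, so $y_{L'}$ has length at most $z_{L'}$ in the $g^{L'}_a$. In all cases
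$$
w_m(x)=u_Lu_{L-1}\cdots u_0,
$$
where $u_\ell$ is a word of length at most $2z_\ell$ in the $g^\ell_a$.

By \eqref{e.dual}, $u_\ell=1+\sum_{\bj\neq\emptyset}f_\bj(u_\ell)Y_\bj$ with $|f_\bj(u_\ell)|\leq e^{\theta_\bj\ell+o(\ell)}$. The coefficient of $Y_\bi$ in the product is therefore a sum of at most $(L+1)^k$ terms, indexed by $L\geq\ell_1\geq\dots\geq\ell_j\geq0$, and bounded by $\exp\left(\sum_p\theta_{i_p}\ell_p+o(L)\right)$. With $\ell_{j+1}=0$, an Abel transform gives
$$
\sum_{p=1}^j\theta_{i_p}\ell_p=\sum_{p=1}^j(\ell_p-\ell_{p+1})(\theta_{i_1}+\dots+\theta_{i_p})\leq L\,\Theta(\bi).
$$
Hence $\max_{m\leq n}|S_mf_\bi(x)|\leq n^{\Theta(\bi)+o(1)}$.

\medskip
\noindent\emph{Step 4: the lower bound.} We must rule out cancellations along a single orbit. This is done by the following lemma.

\begin{lemma}\label{l.span}
For every $k\geq0$ there are integers $N_{k,\ell}=e^{\ell+o(\ell)}$ such that, for every $x\in J$, the words $w_m(x)$ with $m\leq N_{k,\ell}$ and $T^mx\in J^\ell$ span $\R[F]/\m^{k+1}$.
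\end{lemma}

In particular, the finite set $W=\{w_m(0):m\leq N_{k,0}\}$ spans $\mathcal T$. For large $\ell$, every word of $W$ is a prefix of the coding of every point of $J^\ell$. Let $f=\sum c_\bi f_\bi\neq0$, and let $\Omega_\ell$ be the maximum of $|S_mf(x)|$ over $m\leq N_{k,\ell}+N_{k,0}$.

Consider the elements $y=w_m(x)p_\ell^{-1}$ with $m\leq N_{k,\ell}$ and $T^mx\in J^\ell$. For $w\in W$, the word $yp_\ell w$ is a prefix of the coding of $x$, so $|f(yp_\ell w)|\leq \Omega_\ell$. The elements $y$ span $\mathcal T$ by the lemma. They are words of length at most $N_{k,\ell}/\min_ah^\ell_a=e^{o(\ell)}$ in the $g^\ell_a$, so their coordinates at level $\ell$ are integers of size at most $e^{o(\ell)}$. By Cramer's rule, any $Y\in\mathcal T$ is a combination of $\dim\mathcal T$ of them with coefficients at most $e^{o(\ell)}|Y|_\ell$. It follows that
\begin{equation}\label{e.bilinear}
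|f(Yp_\ell Y')|\leq e^{o(\ell)}\,\Omega_\ell\,|Y|_\ell\,|Y'|_0\qquad\text{for all }Y,Y'\in\mathcal T .
\end{equation}

Let $\Theta=\max\{\Theta(\bi):c_\bi\neq0\}$. There are multi-indices $\bi$ and $\bj$, possibly empty, with $\theta_\bi=\Theta$ and $c_{\bi\bj}\neq0$. Fix $\bi$ and take $\bj$ of maximal length. Since $p_\ell\in1+\m$, maximality gives $f(Y_\bi p_\ell Y_\bj)=c_{\bi\bj}$ for every $\ell$. By \eqref{e.dual} and \eqref{e.bilinear}, $\Omega_\ell\geq e^{\Theta\ell-o(\ell)}$. As $N_{k,\ell}=e^{\ell+o(\ell)}$, this is the lower bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l.span}]
We argue by induction on $k$. For $k=0$, take $N_{0,\ell}=N_\ell$.

Let $k\geq1$. Let $\ell'\geq\ell$ be the first level with $\min_ah^{\ell'}_a\geq N_\ell$, and let $\ell''\geq\ell'$ be the first level with $\min_ah^{\ell''}_a\geq N_{\ell'}$. Both are $\ell+o(\ell)$. Let $J^{\ell'}_b$ be the interval containing $0$. Its length is at least $1/N_{\ell'}$ by (R2), while the length of $J^{\ell''}$ is at most $1/\min_ah^{\ell''}_a$. Hence $J^{\ell''}\subset J^{\ell'}_b$.

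An $\ell'$-passage of type $b$ is a succession of $\ell$-passages. The sequence of their types is determined by the word $w^{\ell'}_b$, because of (R1), and it contains every type, because of (R2). So for each $a$ there is a word $v_a$ with the following property: for every point of $J^{\ell''}$, both $v_a$ and $v_aw^\ell_a$ are prefixes of its coding, have length at most $h^{\ell'}_b$, and end at visits to $J^\ell$. Put $N_{k,\ell}=N_{k-1,\ell''}+h^{\ell'}_b$.

Let $f$ be a linear form on $\R[F]$ which vanishes on $\m^{k+1}$ and on the words of the statement. The form $Y\mapsto f\big(Yv_a(w^\ell_a-1)\big)$ vanishes on $\m^k$. It also vanishes on $w_m(x)$ whenever $m\leq N_{k-1,\ell''}$ and $T^mx\in J^{\ell''}$. By the induction hypothesis it is zero. Now $v_a$ is invertible, and by (R1) the elements $w^\ell_a-1$ generate $\m$ as a left ideal. So $f$ vanishes on $\m$. It also vanishes on at least one element of $F$, and therefore $f=0$.
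\end{proof}

\section{Applications to dynamics}\label{s.appli}

We first check that regularity is typical. The argument is a standard use of zippered rectangles, close to those of \cite[Section 5]{DHL} and \cite[Section 1.2.2]{CE}.

\begin{prop}\label{p.regular}
For every irreducible permutation, almost every interval exchange is regular. On every compact translation surface of genus at least two, in almost every direction, the first return map of the linear flow to a suitable segment is regular. The exponents are the Kontsevich--Zorich exponents of the component of the stratum, respectively of the $SL_2(\R)$-orbit closure of the surface, completed by zeros.
\end{prop}

\begin{proof}
Let $g_t$ be the Teichm\"uller flow. Call a surface $M$ \emph{generic} if its forward orbit equidistributes for a $g_t$-invariant probability measure $\nu$ on its stratum, and if the conclusion of Oseledets' theorem holds along this orbit for the Kontsevich--Zorich cocycle on $H^1(M,\R)$. Almost every suspension of almost every exchange is generic, by the theorem of Masur and Veech \cite{Ma,Ve}. Chaika and Eskin \cite[Theorems 1.1 and 1.2]{CE} proved that every surface becomes generic after almost every rotation, $\nu$ being the affine measure on its orbit closure.

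A surface without horizontal or vertical saddle connection is a suspension, by zippered rectangles, over an initial segment of any outgoing horizontal separatrix. The suspension data are local coordinates on the stratum \cite{Ve,Yo}. It is thus enough to treat a generic $M$, with singular set $\Sigma$, which is a suspension of $T:J\to J$.

By Poincar\'e recurrence, the support of $\nu$ contains a surface $M_0$ without horizontal or vertical saddle connection. On each of its outgoing horizontal separatrices, choose a segment $K$ as above. Apply Rauzy--Veech induction until the induction matrix is positive. This gives a segment $K'\subset K$ such that every vertical trajectory from $K'$ crosses all $r$ subintervals of $K$ before it returns. These configurations persist, with lengths and heights bounded above and below, in a relatively compact neighbourhood $\mathcal U$ of $M_0$.

By equidistribution there is a nondecreasing sequence $t_\ell=\ell+o(\ell)$ with $g_{t_\ell}M\in\mathcal U$. Pull back by $g_{t_\ell}$ the segment $K$ that lies on the separatrix carrying $J$. This gives a segment of length comparable to $e^{-t_\ell}$, with return times comparable to $e^{t_\ell}$. We put $J^0=J$, and let $J^\ell$ be the shorter of this segment and $J^{\ell-1}$, which changes $t_\ell$ by $O(1)$. The vertical return arcs, closed along $J^\ell$, form a basis of $\pi_1(M\setminus\Sigma)=F$, since $M\setminus\Sigma$ retracts onto the ribbon graph of the rectangles. This gives (R1), and the segments $K'$ give (R2).

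We have $V=H^1(M\setminus\Sigma,\R)$. On the subspace $H^1(M,\R)$, the norm $\|\phi\|_\ell$ is uniformly comparable to the norm of the image of $\phi$ under the cocycle at time $t_\ell$. The cocycle is symplectic, so an Oseledets basis of this subspace satisfies the hypotheses of Lemma \ref{l.norms}.

Let $\phi\in V$. The rectangles have finitely many combinatorial types, so there are $\phi^{(\ell)}\in V$, with $\|\phi^{(\ell)}\|_\ell$ bounded, which agree with $\phi$ on the small loops around $\Sigma$. Then $v_\ell=\phi-\phi^{(\ell)}$ lies in $H^1(M,\R)$ and $\|v_{\ell+1}-v_\ell\|_{\ell+1}=O(z_\ell)$. Lemma \ref{l.norms}(b) gives $v\in H^1(M,\R)$ with $\|\phi-v\|_\ell\leq e^{o(\ell)}$. We can therefore complete the basis with vectors of exponent $0$. Finally, the constant function has $\|1\|_\ell=e^{\ell+o(\ell)}$, so it can replace a basis vector of top exponent $1$. This gives (R3).
\end{proof}

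For almost every exchange, the positive exponents are simple \cite{AV}. The degenerate case of the law of Emme and Hubert then depends on the position of $\theta_2$ with respect to $\frac12$.

\begin{cor}\label{c.zero}
Let $T$ be regular with simple positive exponents. Let $A:J\to\mathcal M_d(\C)$ have bounded variation and zero mean, and let $G=I_d+\eps A$.
\begin{enumerate}
\item If $\theta_2<\frac12$, the limit $\Gamma=\lim_n\frac1n\sum_{0\leq p<q<n}A(T^px)A(T^qx)$ exists and does not depend on $x$. Its trace is $-\frac12\int\tr A^2$. For every $t\in\C$, uniformly in $x$,
$$
\lim_{n\to+\infty}\left(I_d+\frac t{\sqrt n}A(x)\right)\cdots\left(I_d+\frac t{\sqrt n}A(T^{n-1}x)\right)=\exp(t^2\Gamma).
$$
\item If $\theta_2>\frac12$, put $\sigma_n=\sup_{m\leq n,\,x}|S_m\phi_2(x)|=n^{\theta_2+o(1)}$. There is a matrix $D$, depending linearly on $A$, such that for every $t\in\C$, uniformly in $x$,
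$$
\left(I_d+\frac t{\sigma_n}A(x)\right)\cdots\left(I_d+\frac t{\sigma_n}A(T^{n-1}x)\right)=\exp\left(t\,\frac{S_n\phi_2(x)}{\sigma_n}\,D\right)+o(1).
$$
\item If $\theta_2=\frac12$, the critical exponent is at most $\frac12$. When it equals $\frac12$, the family is asymptotic at this exponent to $\exp(\eps\phi_2D+\eps^2\Gamma)$ for a unique pair of matrices $(D,\Gamma)$.
\end{enumerate}
\end{cor}

\begin{proof}
By Lemma \ref{l.additive}, $S_nA-\sum_{\theta_i>0}S_n\phi_i\,D_i\preceq n^0$ for some matrices $D_i$ linear in $A$. Integrating in $x$ shows that $D_1=0$. Any jump in Step 1 of the proof of Theorem \ref{t.scale} at an order $k\geq2$ leads to a value at most $\frac12$. Hence $\beta\leq\max(b_1,\frac12)$, with $b_1\leq\max(\theta_2,0)$.

Suppose that $\theta_2<\frac12$. If $\beta<\frac12$, both limits hold with $\Gamma=0$. If $\beta=\frac12$, then $R_\beta=\{1\}$ and the model is $\exp(\eps^2\Gamma)$ for some $\Gamma$. By \eqref{e.close}, $P_2(n,x)/n$ tends to $\Gamma$ uniformly. To find the trace, integrate the identity $\tr\big((S_nA)^2\big)=2\tr P_2+S_n(\tr A^2)$ and divide by $n$.

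Suppose that $\theta_2>\frac12$, and put $D=D_2$. If $D=0$, then $\beta<\theta_2$ and the product tends to $I_d$. Otherwise $\beta=\theta_2$, $R_\beta=\{2\}$, and $X_2=D$ by \eqref{e.close}. Finally, if $\theta_2=\frac12$, then $R_{1/2}=\{1,2\}$. In each case Theorem \ref{t.scale} concludes.
\end{proof}

\begin{remark}
All three cases occur. For the permutations that reverse $4$, $5$ and $7$ intervals, the sums of the positive exponents are $\frac43$, $\frac32$ and $2$, in genus $2$, $2$ and $3$ \cite{EKZ}. With simplicity, this gives $\theta_2=\frac13$, $\theta_2=\frac12$ and $\theta_2>\frac12$ respectively. The distribution of scalar sums such as $S_n\phi_2$ is the subject of \cite{Bu}.

Now take $A=\begin{pmatrix}0&f_1\\f_2&0\end{pmatrix}$, where $f_1,f_2$ are real functions of bounded variation and zero mean with $f_1f_2=0$. This is a balanced version of the walk on horocycles of \cite{EH}. If $\theta_2<\frac12$, the matrix $\Gamma$ is diagonal with zero trace. So with steps of size $t/\sqrt n$, the walk converges to a point which does not depend on $x$. This point lies on the geodesic joining the centres of the two horocycles.
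\end{remark}

The next corollary extends the computation of diffusion rates in \cite{DHL} from abelian to nilpotent covers.

\begin{cor}\label{c.nilpotent}
Let $T$ be regular, and let $\rho:F\to\Lambda$ be a homomorphism to a finitely generated torsion-free nilpotent group of step $s$, with word length $|\cdot|$. There is a number $\beta$, either $0$ or of the form $\theta_i/k$ with $\theta_i>0$ and $k\leq s$, such that, uniformly in $x$,
$$
1+\max_{m\leq n}|\rho(w_m(x))|=n^{\beta+o(1)}.
$$
In particular, consider a connected unbranched Galois cover with group $\Lambda$ of a compact translation surface of genus at least two. For almost every direction there is such a $\beta$ for which every infinite trajectory $(p_t)$ satisfies $\max_{t\leq\tau}\operatorname{dist}(p_0,p_t)=\tau^{\beta+o(1)}$.
\end{cor}

\begin{proof}
Embed $\Lambda$ as a lattice in a simply connected nilpotent Lie group. Split its Lie algebra as $\mathfrak v_1\oplus\dots\oplus\mathfrak v_s$, where $\mathfrak v_k\oplus\dots\oplus\mathfrak v_s$ is the $k$-th term of the lower central series. By Guivarc'h's estimate \cite{Gu}, $1+|\lambda|$ is comparable to $1+\max_k\|(\log\lambda)_k\|^{1/k}$.

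Let $u_k(n,x)$ be the component of $\log\rho(w_n(x))$ in $\mathfrak v_k$. The function $u_k(h^\ell_a,\cdot)$ is constant on $J^\ell_a$. By the Baker--Campbell--Hausdorff formula, the additivity defect of $u_k$ is a sum of multilinear terms in $u_{j_1},\dots,u_{j_p}$, with $p\geq2$ and $j_1+\dots+j_p\leq k$. So $u_k$ is $kb$-additive as soon as $u_j\preceq n^{jb}$ for all $j<k$. Step 1 of the proof of Theorem \ref{t.scale} now applies with $u_k$ in place of $P_k$, and gives the first claim.

The second claim follows from Proposition \ref{p.regular}, since the cover is quasi-isometric to $\Lambda$ and the return times to $J$ are bounded above and below.
\end{proof}

\begin{remark}
We do not prove that $\beta$ is the same for almost all directions. It can exceed the rate of the abelian quotient. Take the square-tiled surface of genus three whose exponents other than $\pm1$ vanish \cite{Fo2}. The corresponding subspace of cohomology is rational and of dimension four, so it contains a primitive isotropic lattice of rank two. The associated map onto $\Z^2$ has rate $0$, and by isotropy it lifts to a map onto the integer Heisenberg group. Adding $j$ times the integer class $[dx]$ to the central coordinate gives other lifts, and changes $u_2$ by a term of linear growth. So, in almost every direction, the rate is $\frac12$ for all integers $j$ except at most one.
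\end{remark}

Finally, consider the periodic wind-tree model, that is, the billiard in the plane with identical rectangular obstacles, parallel to the axes and of sides less than $1$, centred at the points of $\Z^2$. Its diffusion rate is $\frac23$ \cite{DHL}. The algebraic area swept by a trajectory $(p_t)$ is $\mathcal S(t)=\frac12\int_0^t(p_s-p_0)\wedge dp_s$.

\begin{cor}
For every size of the obstacles, almost every direction and every infinite trajectory,
$$
\lim_{\tau\to+\infty}\frac{\log\max_{t\leq\tau}|\mathcal S(t)|}{\log\tau}=\frac43 .
$$
\end{cor}

\begin{proof}
We use the following facts from \cite[Sections 3 and 4]{DHL}. The billiard unfolds to a $\Z^2$-cover of a compact surface of genus five, defined by two nonzero integer classes $f_1$ and $f_2$. These classes give the position of the particle up to a bounded error. They lie in two distinct summands of an invariant splitting of the cohomology, each of rank two and with exponents $\pm\frac23$.

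A nonzero integer class has $\|f\|_\ell\geq1$, so it is not contracted. In Proposition \ref{p.regular} we may therefore take $f_1=\phi_i$ and $f_2=\phi_j$, with $i\neq j$ and $\theta_i=\theta_j=\frac23$.

Up to its $n$-th return to $J$, the trajectory follows the polygon with vertices $p_0+(S_mf_1(x),S_mf_2(x))$ at bounded distance, where $x$ is its first point in $J$. Both curves have length $O(n)$. So the area is $\frac12S_nf(x)+O(n)$, where $f=\phi_i\otimes\phi_j-\phi_j\otimes\phi_i$, and it changes by $O(n)$ before the next return. In the basis of Theorem \ref{t.spectrum}, $f$ is the sum of $f_{(i,j)}-f_{(j,i)}$ and of terms of degree at most one, whose exponents are at most $1$. Its exponent is therefore $\Theta(i,j)=\frac43$.
\end{proof}

\end{document}
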